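# The Redundancy of Orbital Branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbital branching may visit many isomorphic copies of a solution, and we ask how many it has to visit. Consider the complete enumeration tree, built with the global symmetry group and orbital fixing, of a packing or complemented covering problem with $n$ variables and $N$ non-isomorphic feasible solutions. For every symmetry group, an explicit choice of orbits gives a tree of size quasi-polynomial in $nN$. No choice gives polynomial size: there are covering problems on which every rule produces $(nN)^{\Omega(\log(nN)/\log\log(nN))}$ leaves, and packing problems on which every rule produces $(nN)^{\Omega(\log\log(nN))}$. The Keep Symmetry rule, which did best in the original experiments, can need exponentially many nodes when $N=O(n^3)$. The upper bound rests on a new theorem about set stabilizers in finite permutation groups, whose proof uses consequences of the classification of finite simple groups.

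**Key words.** Integer programming – symmetry – orbital branching – permutation groups

## 1. Introduction

We study the problems

$$\max\{e^Tx \mid Ax\le e,\ x\in\{0,1\}^n\}, \tag{PIP}$$

$$\min\{e^Tx \mid Ax\ge e,\ x\in\{0,1\}^n\}, \tag{CIP}$$

with $A$ a 0-1 matrix. Its symmetry group $\mathcal G(A)$ consists of the column permutations that a row permutation can undo. This group divides the feasible solutions into classes, whose number we call $N$.

Margot's isomorphism pruning [11,12] can list exactly one solution from each class, by testing whether each partial solution is the canonical one. Orbital branching, due to Ostrowski, Linderoth, Rossi and Smriglio [15], makes no such test. It selects an orbit of variables, and either sets one of them to one or sets all of them to zero. Its authors point out that isomorphic subproblems can survive, and they compare six rules for selecting the orbit by experiment. This raises a question: *if the orbits are selected well, how large is the tree in terms of $N$?*

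The known guarantees concern special groups or additional tests. When the symmetries are all the column permutations of a matrix of variables, a variant of orbital branching with a restricted branching order removes all symmetry [14]; see also [4]. For general groups this can be achieved by enforcing lexicographic constraints at the nodes [8]. The redundancy of static symmetry-breaking constraints has been measured computationally [6]. For orbital branching itself under an arbitrary group, we know of no published improvement on the trivial bound $|\mathcal G(A)|\,N$, which can be exponential in $nN$.

We answer the question for complete enumeration with the global group. An explicit rule produces at most $2^{O(\log^c(nN))}$ leaves, where $c$ is an absolute constant. For (PIP), it suffices to branch on a largest orbit or on a variable of largest degree, whichever fixes more variables. No rule achieves a polynomial bound, for either problem class. Finally, Keep Symmetry, the rule favored in [15], can be exponential when $N=O(n^3)$, even with pruning by the LP bound.

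The main step is a statement about groups. If the subsets of a set $X$ fall into at most $N$ classes, then the stabilizer of any subset $S$ has only polylogarithmically many orbits that meet $X\setminus S$. The closest results concern groups with few orbits on *all* subsets: Babai and Pyber [3] in the finite case, and Falque and Thiéry [10] in the infinite case. Our hypothesis concerns only the subsets of one feasible solution, so it says little about the group as a whole. We rely on Babai's Unaffected Stabilizer Theorem [1], and on supports in the style of [1,5].

Section 2 fixes the model and quotes the group theory we need. Section 3 gives the rules and the example for Keep Symmetry. Section 4 proves the upper bound and Section 5 the lower bounds. Section 6 concludes.

## 2. Preliminaries

Logarithms are to base 2, and $I^n=\{1,\dots,n\}$ with $n\ge2$. Let $\mathcal I$ be a nonempty family of subsets of $I^n$ that is closed under taking subsets. Let $\Gamma$ be a permutation group preserving $\mathcal I$, and let $N$ be its number of orbits on $\mathcal I$.

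For (PIP), the members of $\mathcal I$ are the sets of ones of the feasible solutions. For (CIP), they are the sets of zeros. This amounts to complementing the variables, or to the reversed branching of [15, Section 4.4].

We write $\operatorname{stab}(S,\Gamma)$ for a setwise stabilizer and $\Gamma_v$ for a point stabilizer. A node $a=(F_1^a,F_0^a)$ records the variables fixed to one and to zero. Algorithm 1 is the global version of orbital branching with orbital fixing.

> **Algorithm 1** Complete orbital branching
>
> **Input:** A node $a$ with $F_1^a\in\mathcal I$.
> **Output:** Two children, or the solution $F_1^a$.
>
> **Step 1.** Fix to zero every $j$ with $F_1^a\cup\{j\}\notin\mathcal I$.
>
> **Step 2.** Fix to zero every orbit of $\operatorname{stab}(F_1^a,\Gamma)$ that contains a variable fixed to zero. Let $U^a$ be the set of variables still free.
>
> **Step 3.** If $U^a=\emptyset$, then $a$ is a leaf. Otherwise select $h\in U^a$, with orbit $O(h)$. Return the left child $(F_1^a\cup\{h\},F_0^a)$ and the right child $(F_1^a,F_0^a\cup O(h))$.

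The *complete tree* is grown from the root $(\emptyset,\emptyset)$, and a *rule* is any way of making the selections in Step 3. Every class occurs at some leaf [15,8], so there are at least $N$ leaves. Pruning by bound only deletes subtrees.

We use three published results. The last two depend on the classification of finite simple groups.

**Fact 1** (a case of [7, Theorem 5.2A]). *Let $\ell\ge10$ and $|C|\ge4\ell$. If $H\le\operatorname{Alt}(C)$ has index at most $2^\ell$, then $\operatorname{Alt}(C\setminus s)\le H\le\operatorname{stab}(s,\operatorname{Alt}(C))$ for some $s\subseteq C$ with $|s|<\ell$.*

If also $\operatorname{Alt}(C\setminus t)\le H$ with $|t|\le\ell$, then $s\subseteq t$, since otherwise $H$ would not stabilize $s$. So $s$ is unique. We call it the *support* of $H$.

**Fact 2** ([1, Theorem 1.3.1(a)]). *Let $L$ be a permutation group whose orbits have size at most $n_0$. Let $\varphi:L\to A_w$ be an epimorphism with $w>\max\{8,2+\log n_0\}$. Then $\varphi$ maps the pointwise stabilizer of $\{v\mid\varphi(L_v)=A_w\}$ onto $A_w$.*

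**Fact 3** ([13, Theorem 1.1]). *A primitive group $P$ of degree $\nu$ has order at most $\nu^{1+\log\nu}$, or is one of $M_{11},M_{12},M_{23},M_{24}$, or satisfies $A_m^r\le P\le S_m\wr S_r$ with $\nu=\binom mk^r$ and $1\le k<m$.*

A *section* is a quotient of a subgroup. In the last case of Fact 3 we have $m^r\le\nu$ and $r\le\log\nu$. Two consequences follow.

- **(P1)** A primitive group of degree $\nu$ with no section $A_M$, where $M\ge10$, has order at most $\nu^{M+\log\nu}$.
- **(P2)** A composition factor of a permutation group of degree $n$ is alternating or has order at most $2^{(6+\log n)^2}$.

For (P2), note that every such factor occurs in a primitive group of degree at most $n$. This follows by induction, passing to the action on an orbit or on a block system and to its kernel.

## 3. Selecting the Orbit

### 3.1. Two Rules: Description

The tree is small if, at every node, one of the two children is much smaller than its parent. The relevant parameter is

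$$q=\max_{S\subseteq X\in\mathcal I}\ \#\{\text{orbits of }\operatorname{stab}(S,\Gamma)\text{ that meet }X\setminus S\}.$$

Neither rule below needs to know $q$ or $N$. The first applies to (PIP). It combines the Branch Largest rule of [15] with maximum-degree branching [16].

**Rule A: Largest Orbit or Degree.** Let $\deg(h)$ count the other free variables that share a row with $h$. Select $h$ to maximize $\max\{|O(h)|,\,1+\deg(h)\}$.

The second applies to every $\mathcal I$. Let $\mu_j(a)$ count the $j$-tuples of free variables, repetitions allowed, that form a member of $\mathcal I$ together with $F_1^a$. Let $\mu_j(a,h)$ count those that do so together with $F_1^a\cup\{h\}$.

**Rule B: Largest Orbit or Conflict.** Take the least $t\ge1$ for which some free $h$ satisfies one of the following, and select that $h$:

1. $|O(h)|\ge|U^a|/(2t^2)$;
2. $\mu_j(a,h)\le(1-\frac1{2t})\,\mu_j(a)$ for some $1\le j\le t$.

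**Theorem 1.** *The complete tree has at most $(n+1)^{2q\ln n+1}$ leaves under Rule A for (PIP), and at most $(n+1)^{2q^4\ln n+1}$ leaves under Rule B for any $\mathcal I$.*

**Proof.** We use the counting argument for decision trees of small rank [9]. At each branching we declare one edge *light*. A path from the root to a leaf has at most $n$ edges and is determined by the positions of its light edges. If no path has more than $\lambda$ light edges, there are at most $(n+1)^\lambda$ leaves.

For Rule A, let $\sigma$ be the maximum at node $a$. Repeatedly pick a free variable and discard its orbit and its neighbors. This picks at least $|U^a|/(2\sigma)$ variables from distinct orbits. No two share a row, so with $F_1^a$ they form a feasible solution. Hence $\sigma\ge|U^a|/(2q)$. One child loses at least $\sigma$ free variables, and we make its edge light. This gives $\lambda\le2q\ln n+1$.

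For Rule B, we first show that $t\le q$. Suppose that both conditions fail for $t=q$ and every $h$. We have $\mu_1(a)=|U^a|$ and $\mu_{j+1}(a)=\sum_{h\in U^a}\mu_j(a,h)$, so

$$\mu_{q+1}(a)>\Big(1-\frac1{2q}\Big)^q|U^a|^{q+1}\ge\frac12|U^a|^{q+1}.$$

The number of $(q+1)$-tuples with two entries in one orbit is less than $\binom{q+1}2|U^a|^{q+1}/(2q^2)\le\frac12|U^a|^{q+1}$. So some tuple counted by $\mu_{q+1}(a)$ meets $q+1$ orbits, contrary to the definition of $q$.

No $\mu_j$ increases along an edge. The product $\mu_1\cdots\mu_q$ is at most $n^{q^2}$ at the root and at least $1$ at every non-leaf. It shrinks by a factor of at most $1-1/(2q^2)$ in the right child under condition 1, and in the left child under condition 2. Making that edge light gives $\lambda\le2q^4\ln n+1$. □

### 3.2. Keep Symmetry: An Illustrative Example

A small value of $q$ does not protect every rule. With the global group, Keep Symmetry (Rule 5 of [15]) selects $h$ to maximize $|\operatorname{stab}(F_1^a\cup\{h\},\Gamma)|$.

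**Example 1.** Take $m\ge2$ disjoint copies of the system $x_i+x_{i+1}+x_{i+2}\le1$, $i\in\mathbb Z_8$, and let $\Gamma=\mathcal G(A)$.

Two variables share two rows exactly when they are consecutive. So $\Gamma=H\wr S_m$, where $H$ is dihedral of order 16. Within a copy, a solution is empty, a single variable, a pair at distance 3, or a pair at distance 4. Thus $n=8m$, $N=\binom{m+3}3$, and the optimal value is $2m$.

The free variables of the empty copies form one orbit, and those of the singleton copies form at most two. Hence $q\le3$, and Rule A produces $n^{O(\log n)}$ leaves.

**Theorem 2.** *On Example 1, Algorithm 1 with Keep Symmetry evaluates at least $2^{m-2}$ nodes. This remains true if every node with LP bound less than $2m+1$ is pruned.*

**Proof.** If $F_1^a$ has $m_0,m_1,m_3,m_4$ copies of the four kinds, its stabilizer has order

$$16^{m_0}m_0!\cdot2^{m_1}m_1!\cdot2^{m_3}m_3!\cdot4^{m_4}m_4!.$$

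Call a node *$j$-clean* if $j$ copies contain a pair and all variables of the other copies are free. A $j$-clean node with $j<m$ has one free orbit. In its left child $m_1=1$, say with $x_0=1$ in the new copy. The free orbits there are $\{3,5\}$, $\{4\}$, and the variables of the empty copies, if any. Setting a variable of these orbits to one multiplies the order by $m_3+1$, $2(m_4+1)$, and $1/(4m_0)$, respectively.

So the rule branches on one of the first two orbits, and then, in the right child, on the other. Both left children obtained in this way are $(j+1)$-clean. The root is $0$-clean, so there are at least $2^{m-2}$ nodes that are $(m-2)$-clean.

Giving the free variables of such a node the value $1/3$ shows that its LP bound is at least $2m+4/3$. Neither it nor any of its ancestors is pruned. □

## 4. Few Classes Force Few Orbits

It remains to bound $q$.

**Theorem 3.** *There is an absolute constant $c$ with the following property. Let $\Gamma$ be a permutation group on $I^n$, and let $S\subseteq X\subseteq I^n$. If the subsets of $X$ fall into at most $N$ classes under $\Gamma$, then $X\setminus S$ meets $O(\log^c(nN))$ orbits of $\operatorname{stab}(S,\Gamma)$.*

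Informally, we use the large alternating composition factors of $\Gamma$ as coordinates. Each point depends on few coordinates. After a few coordinates are fixed, $X$ splits into small cells that depend on disjoint sets of coordinates. These cells are of few kinds, and cells of one kind can be exchanged.

Throughout the section, put

$$\ell=\lceil2\log(nN)\rceil+10,\qquad w=\ell+3,\qquad D=16\ell^2,\qquad u=2\ell^4,$$

$$b=2u^3(\ell D+1)^2,\qquad \rho=(2b\ell+1)w\ell+2b\ell+w,\qquad M=\rho+2\ell^3.$$

All of these are bounded by fixed polynomials in $\ell$.

### 4.1. Supports

Fix a chief series $\Gamma=G_0>G_1>\dots$ ending in the trivial group. Level $j$ is *large* if $G_j/G_{j+1}\cong A_m^d$ with $m\ge M$. Each of the $d$ simple factors then has exactly $m$ subgroups of index $m$. We call these subgroups *atoms*, and the set of the $m$ atoms a *clan*, of level $j$.

The group $\Gamma$ permutes atoms and clans by conjugation. On the atoms of level $j$, the subgroup $G_j$ acts with kernel $G_{j+1}$ and induces $\prod_C\operatorname{Alt}(C)$. Let $G(C)\le G_j$ be the preimage of the factor $\operatorname{Alt}(C)$.

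An *object* is a point of $I^n$, an atom, or a clan. Since $2^{md}\le(m!/2)^d\le n!$, every orbit of objects has size at most $n^2<2^\ell$. So for an object $v$ and a clan $C$, the group induced on $C$ by $G(C)\cap\Gamma_v$ has index at most $2^\ell$ in $\operatorname{Alt}(C)$. It therefore has a support, by Fact 1. Let $s(v)$ be the union of these supports over all clans.

For a $w$-subset $W$ of a clan $C$, let $L_W$ be the group of all elements of $G(C)$ that fix $C\setminus W$ pointwise and fix every object $v$ with $s(v)\cap W=\emptyset$.

**Lemma 1.** *For every object $v$ and every $\gamma\in\Gamma$:*

*(a) $s(\gamma v)=\gamma s(v)$ and $|s(v)|\le\ell$.*

*(b) If $\alpha$ is an atom of the clan $C$, then $s(\alpha)=\{\alpha\}\cup s(C)$. The atoms of $s(C)$ have smaller level than $C$.*

*(c) If $\alpha\in s(v)$, then $s(\alpha)\subseteq s(v)$.*

*(d) $L_W$ induces $\operatorname{Alt}(W)$ on $W$, and $\gamma L_W\gamma^{-1}=L_{\gamma W}$.*

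**Proof.** The statements about $\gamma$ follow from the uniqueness of supports.

(a) Let $s_j$ be the part of $s(v)$ at a large level $j$. The image of $G_j\cap\Gamma_v$ in $G_j/G_{j+1}$ stabilizes $s_j$. Its index is therefore at least $\prod_C\binom{|C|}{|s_j\cap C|}\ge2^{|s_j|}$. The product of the indices over all levels is $|\Gamma:\Gamma_v|\le2^\ell$.

(b) Let $C$ have level $j$, and let $C'$ be a clan of level $i$. If $i\ge j$, then $G(C')$ fixes the object $C$. It also fixes $\alpha$ unless $C'=C$, in which case the support is $\{\alpha\}$. If $i<j$, then $G(C)\le G(C')$ acts trivially on $C'$ and transitively on $C$. So the stabilizers of $\alpha$ and of $C$ in $G(C')$ induce the same group on $C'$.

(c) The group $\Gamma_v$ stabilizes $s(v)$, so $\Gamma_v\cap\Gamma_\alpha$ has index at most $\ell$ in $\Gamma_v$. For any clan $C$, the group $\operatorname{Alt}(C\setminus s(v))$ has no proper subgroup of index at most $\ell$. It is therefore contained in the group induced by $G(C)\cap\Gamma_v\cap\Gamma_\alpha$. The remark after Fact 1 gives $s(\alpha)\cap C\subseteq s(v)$.

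(d) Apply Fact 2 to the preimage $L$ of $\operatorname{Alt}(W)$ in $G(C)$, acting on the objects. If $s(v)\cap W=\emptyset$, then $L_v$ induces $\operatorname{Alt}(W)$ by the definition of $s(v)$. □

### 4.2. Splitting $X$ into Cells

Let $\Theta$ be the set of atoms that lie in $s(v)$ for at least $D$ points $v\in X$. By Lemma 1(c), $s(\alpha)\subseteq\Theta$ for every $\alpha\in\Theta$.

**Lemma 2.** *$|\Theta|<2\ell^3$.*

**Proof.** Otherwise take $2\ell^3$ atoms of $\Theta$, and for each of them fix $D$ points of $X$ whose supports contain it. Select $\ell$ of these atoms uniformly at random.

Call a pair $(\alpha,v)$ *bad* if $\alpha$ is selected, $v$ is one of its $D$ points, and $s(v)$ contains another selected atom. Given that $\alpha$ is selected, this has probability at most $\ell^2/(2\ell^3)$. So some selection $\alpha_1,\dots,\alpha_\ell$ has at most $D/2$ bad pairs. Each $\alpha_i$ then has at least $8\ell^2$ *private* points, whose supports contain $\alpha_i$ and no other selected atom.

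For $f\in\{4\ell^2+1,\dots,8\ell^2\}^\ell$, let $T_f$ consist of $f_i$ private points of $\alpha_i$ for each $i$. The *degree* of an atom is the number of points of $T_f$ whose supports contain it. Thus $\alpha_i$ has degree $f_i$.

The degrees sum to at most $8\ell^4$, so fewer than $2\ell^2$ of them exceed $4\ell^2$. The multiset of these large degrees depends only on the class of $T_f$, and every $f_i$ occurs in it. Hence a class contains at most $(2\ell^2)^\ell$ of the $(4\ell^2)^\ell$ sets $T_f$. This gives $N\ge2^\ell$, a contradiction. □

Let $\Gamma'$ be the pointwise stabilizer of $\Theta$. Its index is at most $2^{\ell|\Theta|}$, and therefore

$$\text{the subsets of }X\text{ fall into fewer than }2^u\text{ classes under }\Gamma'. \tag{1}$$

Put $r(v)=s(v)\setminus\Theta$. For a set or tuple $T$, let $r(T)$ be the union of the sets $r(v)$ over its members. A set $V$ of atoms outside $\Theta$ is *closed* if $r(V)=V$. Every $r(T)$ is closed, by Lemma 1(b,c).

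Join two points when their sets $r(\cdot)$ intersect. This graph on $I^n$ is $\Gamma'$-invariant. The *cells* of a set of points are the components of the subgraph that it induces.

**Lemma 3.** *Every cell of $X$ has fewer than $b$ points.*

**Proof.** The subgraph induced by $X$ has maximum degree at most $\Delta=\ell D$. Suppose that a cell has at least $b$ points. In it we choose, one after another, connected sets $Y_1,\dots,Y_u$ with $|Y_i|=i$, pairwise disjoint and non-adjacent.

This is possible. Deleting the earlier sets and their neighbors removes at most $d=u^2(\Delta+1)$ points and leaves at most $d\Delta$ components. Since $b-d\ge ud\Delta$, one of these has at least $u$ points.

The $2^u$ unions of sets $Y_i$ have different lists of cell sizes, which contradicts (1). □

### 4.3. Few Kinds of Cells

A *window* is a $w$-subset of a clan that is disjoint from $\Theta$. Let $K$ be the group generated by the groups $L_W$ over all windows $W$.

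**Lemma 4.** *$K$ is a normal subgroup of $\Gamma'$, and $\Gamma'/K$ has no section $A_M$.*

**Proof.** Each $L_W$ fixes $\Theta$ pointwise, because $s(\alpha)\subseteq\Theta$ for $\alpha\in\Theta$. Normality follows from Lemma 1(d).

Consider the normal series of $\Gamma'/K$ with terms $(\Gamma'\cap G_j)K/K$. Its $j$th factor is the image of $\Gamma'\cap G_j$ in $G_j/G_{j+1}$, modulo the image of $K\cap G_j$. At a large level, both images equal $\prod_C\operatorname{Alt}(C\setminus\Theta)$, so the factor is trivial.

At any other level, $G_j/G_{j+1}$ is a product of simple groups. By (P2), each is alternating of degree less than $M$ or has order at most $2^{\ell^2}<|A_M|$. So no factor of the series has a section $A_M$. Since $A_M$ is simple, neither does $\Gamma'/K$. □

The next lemma is in the spirit of [2,3].

**Lemma 5.** *Let a group $H$ with no section $A_M$ act on a set of size at most $\nu$. Let $Y$ be a subset of that set whose own subsets fall into fewer than $2^u$ classes under $H$. Then $|Y|\le u^2+u^3t\log\nu$, where $t=u+(M+\log\nu)\log\nu$.*

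**Proof.** The set $Y$ meets fewer than $u$ orbits, since otherwise one point from each would give $2^u$ inequivalent subsets. Fix one orbit and a maximal chain of invariant partitions of it, running from a single block down to singletons. The chain has at most $\log\nu$ steps.

Call a block *crowded* if it contains at least $u$ points of $Y$. Each partition has fewer than $u$ crowded blocks. Otherwise, for each $J\subseteq\{1,\dots,u\}$, take $i$ points from the $i$th crowded block for every $i\in J$. The resulting $2^u$ sets are inequivalent.

The stabilizer of a block $Z$ induces a primitive group $P$ on the sub-blocks of $Z$ in the next partition. Suppose that $t'$ of these meet $Y$, and choose one point of $Y$ from each. An equivalence between nonempty sets of chosen points must stabilize $Z$. So each class contains at most $|P|$ such sets, and $2^{t'}\le2^u|P|$. By (P1), $t'\le t$.

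Either the orbit is not crowded, or each of its points in $Y$ lies in an uncrowded sub-block of a crowded block. The orbit therefore contains at most $u+(u\log\nu)\,t\,u$ points of $Y$. □

### 4.4. Moving One Cell While Fixing the Others

Call a clan $C$ *basic* if $r(C)=\emptyset$. Every $L_W$ with $W$ a window fixes each basic clan, and hence so does $K$.

**Lemma 6.** *Let $R\subseteq I^n$. Let $B$ and $B'$ be tuples of at most $b$ points in the same $K$-orbit, with $r(B)$ and $r(B')$ disjoint from $r(R)$. Suppose that each basic clan meeting $r(B)$ has at least $\rho$ atoms outside $\Theta\cup r(R)$. Then some element of $K$ fixes $R$ pointwise and maps $B$ to $B'$.*

**Proof.** Call an object or tuple $v$ *clear* if $r(v)\cap r(R)=\emptyset$. Let $E$ be the union of the images of $r(B)$ under $K$. This set is closed and $K$-invariant. It contains $C\setminus\Theta$ whenever it meets the clan $C$, because $K$ is transitive on $C\setminus\Theta$. A *move* is an element of some $L_W$ with $W\subseteq E$.

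Every clear clan $C$ that meets $E$ has at least $\rho$ clear atoms in $E$. If $C$ is basic, it meets $r(B)$, and the hypothesis applies. If not, then $C$ has no atom in the closed set $r(R)$, since such an atom would force $\emptyset\ne r(C)\subseteq r(R)$. In that case all atoms of $C\setminus\Theta$ are clear, by Lemma 1(b), and there are at least $M-|\Theta|\ge\rho$ of them.

*Claim. Let $V\subseteq E$ be closed, with $|V|\le\rho-w$. Some product of at most $|V|$ moves maps $V$ to a set of clear atoms and fixes every clear object $v$ with $r(v)\subseteq V$.*

We use induction on the number of atoms of $V$ that are not clear. Take such an atom $\alpha$ of smallest level, and let $C$ be its clan. The atoms of $r(C)\subseteq V$ have smaller level and are clear, so $C$ is clear. Form a window $W$ from $\alpha$ and $w-1$ clear atoms of $(C\cap E)\setminus V$. Choose $g\in L_W$ that sends $\alpha$ to one of those atoms.

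If $v$ is clear and $r(v)\subseteq V$, then $\alpha\notin r(v)$, because $r(\alpha)\subseteq r(v)$ would make $\alpha$ clear. So $s(v)\cap W=\emptyset$ and $g$ fixes $v$. In particular, $g$ fixes the clear atoms of $V$. Thus $gV$ is closed, has fewer atoms that are not clear, and contains $r(v)$ for each such $v$. This proves the claim.

Now take a sequence $B=B_0,B_1,\dots,B_p=B'$, where $B_i=g_iB_{i-1}\ne B_{i-1}$ and $g_i\in L_{W_i}$ for a window $W_i$. Each $W_i$ meets $r(B_{i-1})\subseteq E$, so each $g_i$ is a move.

By the claim, there is a product $k_i$ of at most $b\ell$ moves such that $k_iB_i$ is clear. We may take $k_0=k_p=1$. Then $f_i=k_ig_ik_{i-1}^{-1}$ is a product of at most $2b\ell+1$ moves, and it maps $k_{i-1}B_{i-1}$ to $k_iB_i$.

Let $V$ be the union of $r(k_{i-1}B_{i-1})$, $r(k_iB_i)$, and the sets $r(W)$ for the windows of these moves. It is a closed subset of $E$ of size at most $\rho-w$. Let $g$ be the element that the claim gives for $V$. It fixes both clear tuples, so $gf_ig^{-1}$ also maps $k_{i-1}B_{i-1}$ to $k_iB_i$.

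Moreover, $gf_ig^{-1}$ is a product of elements of groups $L_{gW}$, where each $gW$ is disjoint from $\Theta\cup r(R)$. It therefore fixes $R$ pointwise. Composing these elements over $i$ proves the lemma. □

### 4.5. Completing the Upper Bound

**Proof of Theorem 3.** Let $Q\subseteq X\setminus S$ consist of points from distinct orbits of $\operatorname{stab}(S,\Gamma)$. Keep one point of $Q$ from each cell of $X$ that meets $Q$. By Lemma 3, the resulting set $Q'$ has at least $|Q|/b$ points. Call the cells of $S\cup Q'$ that meet $Q'$ *marked*. Each has fewer than $b$ points, exactly one of which lies in $Q'$.

The group $\Gamma'/K$ acts on the $K$-orbits of sets of at most $b$ points, and there are at most $2^{\ell b}$ such orbits. Let $Y$ be the set of $K$-orbits of the marked cells, and fix one marked cell in each.

To a subset of $Y$, assign the union of the corresponding cells. Elements of $\Gamma'$ map cells to cells, so equivalent unions come from equivalent subsets of $Y$. By (1), the subsets of $Y$ fall into fewer than $2^u$ classes. Lemmas 4 and 5 now give $|Y|\le\ell^{O(1)}$.

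By the pigeonhole principle, there are $y\ge|Q|/(b^2|Y|)$ marked cells that can be ordered as tuples $B_1,\dots,B_y$ in a single $K$-orbit, with their points of $Q'$ in the same position. It suffices to show that

$$z:=y-\rho-1\le\ell(\rho+1)b+1.$$

Suppose not. Call $B_{\rho+2},\dots,B_y$ *active*, and let $R_0$ be the part of $S\cup Q'$ outside $B_1,\dots,B_y$. Since $K$ fixes the basic clans, every basic clan that meets one $r(B_i)$ meets all of them. These sets are pairwise disjoint and disjoint from $r(R_0)$. So $B_2,\dots,B_{\rho+1}$ supply the $\rho$ atoms required by Lemma 6, whenever $R$ is a subset of $S\cup Q'$ that avoids these cells.

For two active tuples $B_i$ and $B_j$, apply that lemma three times:

1. Send $B_i$ to $B_1$, fixing $B_j$.
2. Send $B_j$ to $B_i$, fixing $B_1$.
3. Send $B_1$ to $B_j$, fixing $B_i$.

Each time we also fix $R_0$ and the other active tuples pointwise. The product exchanges $B_i$ and $B_j$. Hence all $z!$ permutations of the active tuples are induced by elements of $K$ that fix $R_0$ pointwise.

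Since $z!\ge2^{z-1}>n^{(\rho+1)b}$, two of these elements, $g$ and $g'$, induce different permutations and yet agree on the points of $B_1,\dots,B_{\rho+1}$. Then $g^{-1}g'$ fixes those points and $R_0$, and it permutes the active tuples nontrivially. It therefore stabilizes $S$ and sends one point of $Q'$ to another. This contradicts the choice of $Q$. □

If $X\in\mathcal I$, then all subsets of $X$ belong to $\mathcal I$. So Theorem 3 gives $q=O(\log^c(nN))$, and Theorem 1 yields the main result.

**Theorem 4.** *There is an absolute constant $c$ such that, for every family $\mathcal I$ closed under taking subsets and every group $\Gamma$ preserving it, the complete tree under Rule B has at most $2^{O(\log^c(nN))}$ leaves. For (PIP), the same holds under Rule A.*

When $\mathcal I$ contains all subsets, Rule A is Branch Largest and $N\ge n+1$. So for every group $\Gamma$, the complete Branch Largest tree on $\{0,1\}^n$ is quasi-polynomial in the number of orbits of $\Gamma$ on $\{0,1\}^n$.

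## 5. No Rule Is Polynomial

A solution can be reached by adding its last variable in several inequivalent ways. We build blocks in which there are many more such ways than classes, and then take many copies.

A *block* is a family $\mathcal J$, closed under taking subsets, together with a group $H$ preserving it. Suppose that its largest members have size $k\ge3$. A variable is *isolated* if it lies in no member of size two. We assume the following.

**(H)** For each $j<k$, the ordered $j$-tuples of distinct non-isolated variables that form a member of $\mathcal J$ make up a single $H$-orbit.

Let $\tau$ be the number of orbits on $\mathcal J$. Let $\eta$ be the number of orbits, called *types*, on the pairs $(T,v)$ with $v\in T\in\mathcal J$ and $|T|=k$.

Take $m$ copies of the block. Let $\mathcal I$ consist of the sets whose trace on each copy lies in $\mathcal J$, and let $\Gamma=H\wr S_m$.

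**Lemma 7.** *We have $N=\binom{m+\tau-1}{m}$, and under every rule the complete tree has at least $\binom{m+\eta-1}{m}$ leaves.*

**Proof.** A class is a multiset of $m$ orbits on $\mathcal J$, which gives the formula for $N$.

Fix nonnegative integers $m_1,\dots,m_\eta$ with sum $m$. We follow a path from the root. A left step that completes a trace to size $k$ has a type. Call a variable $v\notin F_1^a$, in a copy with current trace $T$, *spent* if one of the following holds:

- $v$ is isolated;
- $T\cup\{v\}\notin\mathcal J$;
- $|T|=k-1$, the pair $(T\cup\{v\},v)$ has type $i$, and the path has already made $m_i$ steps of type $i$.

Go right if the selected variable is spent, and left otherwise. The spent variables form a set invariant under $\operatorname{stab}(F_1^a,\Gamma)$, and they stay spent. So only spent variables are ever fixed to zero.

By (H), a trace of size less than $k-1$ has an extension that is not spent. A trace of size $k-1$ has extensions of every type. While such a trace exists, fewer than $m$ typed steps have been made, so one of its extensions is not spent.

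At the leaf, therefore, all traces have size $k$, and exactly $m_i$ steps have type $i$. Different vectors $(m_i)$ thus lead to different leaves. □

We take $m=\eta^2$. Then

$$\log N=O(\tau\log\eta),\qquad \log(\text{number of leaves})\ge(\eta-1)\log\eta. \tag{2}$$

**Theorem 5.** *There are infinite families of instances, with $\Gamma=\mathcal G(A)$, on which the complete tree under every rule has at least*

*(a) $(nN)^{\Omega(\log(nN)/\log\log(nN))}$ leaves for (CIP), and*

*(b) $(nN)^{\Omega(\log\log(nN))}$ leaves for (PIP).*

**Proof.** (a) Let $k\ge4$, and let $p$ be a prime with $2k^4<p\le4k^4$. The variables of the block are the points of $\mathbb F_p^{k-2}$, and $H=\mathrm{AGL}(k-2,p)$. For $k-1\le i\le2k-2$, put

$$c^i=\Big(1,2,\dots,k-2,\ i,\ -i-\tbinom{k-1}2\Big).$$

The family $\mathcal J$ consists of the affinely independent sets, together with the $k$-sets that span the space and, in some order, have an affine dependency with coefficients $c^i$ for some $i$. All coefficients are nonzero modulo $p$. So $\mathcal J$ is closed under taking subsets, and (H) holds.

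Two ordered $k$-sets of this kind are equivalent exactly when their dependencies are proportional. The entries of $c^i$ have absolute value at most $k^2$. So if a rearrangement of $c^i$ is proportional to $c^{i'}$ modulo $p$, it is proportional over $\mathbb Q$. The signs and the least positive entry force the factor to be $1$. Since the entries are distinct, $i=i'$ and the rearrangement is trivial. Hence $\tau=2k$ and $\eta=k^2$.

Let the rows of $A$ be the minimal sets not in $\mathcal I$. Then $\mathcal I$ is the family of zero sets of the feasible solutions of (CIP). Every row lies within one copy, and the rows of size three are the collinear triples. By the fundamental theorem of affine geometry, $\mathcal G(A)=H\wr S_m$.

Finally, $n=mp^{k-2}$, so $\log(nN)=\Theta(k\log k)$. By (2), the number of leaves is $(nN)^{\Omega(k)}$, which proves (a).

(b) Let $k\ge3$ and $Z=\mathbb Z_k^k$. Start with variables $(i,z)$ for $1\le i\le k$ and $z\in Z$. For each $i$, one row says that at most one of the variables $(i,z)$ is chosen. Let $H$ be generated by the maps

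$$(i,z)\mapsto(i,z+c_i)\quad\Big(c_i\in Z,\ \sum_ic_i=0\Big),\qquad (i,z)\mapsto(\sigma i,\sigma z)\quad(\sigma\in S_k),$$

where $\sigma$ permutes the coordinates of $z$.

Condition (H) holds, because an unused index $i$ can absorb the sum of the translations. A solution $\{(i,z_i)\}$ of size $k$ is determined up to translation by $\sum_iz_i$. So the classes of such solutions correspond to the orbits of $S_k$ on $Z$, and the types correspond to its orbits on $\{1,\dots,k\}\times Z$. Their numbers are

$$t=\binom{2k-1}{k},\qquad \eta=k\binom{2k-2}{k-1}\ge\frac{kt}2.$$

To make $H$ the full symmetry group of the block, number its variables $x_1,x_2,\dots$ and add a variable $y_\pi$ for each $\pi\in H$. Add the row $\sum_\pi y_\pi\le1$. For all $\pi$ and $j$, add $j$ copies of the row $y_\pi+x_{\pi(j)}\le1$. The group $H$ acts on the new variables by left multiplication and preserves the rows.

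The new variables are exactly the isolated ones. So any symmetry of the block sends $y_{\mathrm{id}}$ to some $y_\pi$, and the row multiplicities then force it to act as $\pi$. The rows connect each copy, so $\mathcal G(A)=H\wr S_m$.

Now $\tau=t+k+1$ and $\log n=O(k^2\log k)$. Hence $\log(nN)=O(t\log\eta)$ and $\log\log(nN)=O(k)$. By (2), the number of leaves is $(nN)^{\Omega(k)}$, which proves (b). □

## 6. Conclusions

For complete enumeration with the global group, the worst-case cost of omitting the canonicity test is quasi-polynomial. A suitable rule stays within that bound for every group, and no rule stays within a polynomial. The choice of rule matters, since Keep Symmetry can be exponentially worse than Rule A.

Our bounds count nodes rather than running time. The constant $c$ that the proof gives is in the hundreds, while Theorem 5(a) shows only that $c\ge2$. The lower bounds do not cover branching with local symmetry groups. With pruning by bound, isomorphism pruning may evaluate far fewer than $N$ nodes, and Theorem 4 does not compare the two pruned trees. It remains open to find the best value of $c$, and to decide whether Branch Largest alone satisfies Theorem 4 for every packing problem.
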